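# Oracle-Efficient Exploration from Value Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Computationally efficient algorithms for exploration with nonlinear function approximation ask for much more than the optimal value function. They need a model, a decoder, a feature map or a family of density ratios, or else deterministic dynamics or resets. We show that under pushforward coverability, which includes all Block MDPs and Low-Rank MDPs, none of this is necessary.

1. *Efficient exploration.* Online reinforcement learning with only $Q^\star$-realizability reduces in polynomial time to agnostic least squares regression on pairs of states. More generally, the algorithm competes with any policy that the class represents together with its value function.
2. *Pairs are necessary.* An algorithm that can solve arbitrary optimization problems over the class, but only one layer at a time, needs exponentially many episodes or oracle calls. This holds even with three latent states.
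3. *Resets replace pairs.* If the learner can return to visited states, regression on single states suffices, with no suboptimality gap.

## 1 Introduction

In supervised learning, it is enough for a function class to contain the target. The corresponding assumption in reinforcement learning is that the class contains the optimal value function $Q^\star$. Jiang et al. (2017) showed that this suffices *statistically* in Block MDPs and Low-Rank MDPs. Their algorithm, OLIVE, searches globally for an optimistic value function. Dann et al. (2018) proved that this search is NP-hard even in tabular MDPs. They gave an efficient alternative for deterministic latent dynamics and left the stochastic case open.

Later efficient algorithms avoid the search by asking the function class to describe the dynamics. Amortila, Foster and Krishnamurthy (2024) carried this approach to MDPs with bounded coverability. Their model-free algorithm, CODEX.W, works under pushforward coverability and uses two classes. One contains a density ratio for every deterministic policy. The other contains the value function of every such policy for each reward drawn from the first class. They ask how far these requirements can be weakened without losing computational efficiency.

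**Contributions.** We show that for reward-driven learning they can be weakened to $Q^\star$-realizability. Our algorithm, OPAL (Optimistic Pieces by Agnostic Learning), accesses the function class only through a least squares oracle, which may be improper. To our knowledge, it is the first oracle-efficient algorithm that learns from $Q^\star$-realizability alone even in Block MDPs with stochastic latent dynamics.

| Algorithm | MDPs | The class must contain | Resets | Oracle-efficient |
|---|---|---|---|---|
| OLIVE (Jiang et al., 2017) | low Bellman rank | $Q^\star$ | no | no |
| VALOR (Dann et al., 2018) | deterministic latent dynamics | $V^\star,\pi^\star$ | no | yes |
| HOMER (Misra et al., 2020) | Block | the true decoder | no | yes |
| VoX (Mhammedi et al., 2023) | Low-Rank | the true features | no | yes |
| CODEX.W (Amortila et al., 2024) | pushforward coverable | all-policy ratios and values | no | yes |
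| RVFS (Mhammedi et al., 2024) | pushforward coverable | $V^\star$ with a gap, or every $V^\pi$ | yes | yes |
| **OPAL** | pushforward coverable | $Q^\star$, or $V^\star,\pi^\star$ | no | yes |

We also determine how many states the oracle must see at once: two with episodic access, and one with resets. These results concern the boundary between polynomial and exponential cost. Our polynomial has very large degree, and we make no claim of practicality.

**Paper organization.** Section 2 gives the setting. Section 3 presents the algorithm and the main theorem, and Section 4 treats weaker oracles. Section 5 lists open problems. Related work and all proofs are in the appendix.

## 2 Online Reinforcement Learning and Regression Oracles

We consider an unknown episodic MDP with countable state space $\mathcal X$, action space $\mathcal A$ of size $A$, and horizon $H$. An episode starts at $x_1\sim P_0$. At layer $h$ the learner plays $a_h$, receives $r_h\in[0,1]$, and moves to $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$. We assume $\sum_h r_h\le1$. We fix a state $x_0$ and set $x_{H+1}=x_0$.

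For a randomized Markov policy $\pi$, let $J(\pi)$ be its expected total reward and $d^\pi_h$ the law of $x_h$. For a measure $S$ on $\mathcal X$, write $S(f)=\sum_xS(x)f(x)$. Let $z_+=\max\{z,0\}$.

**Assumption 2.1 ($L_1$-pushforward coverability).** For a known $C\ge1$ and unknown distributions $\nu_1,\dots,\nu_H$,
$$\sum_{x'}\frac{P_{h-1}(x'\mid x,a)^2}{\nu_h(x')}\le C\qquad\text{for all }h,x,a.$$

Pushforward coverability, as used by Amortila et al. (2024), is the pointwise condition $P_{h-1}(x'\mid x,a)\le C\nu_h(x')$, which implies Assumption 2.1. Thus one may take $C=|\mathcal S|$ in a Block MDP with latent state space $\mathcal S$, and $C=d$ in a Low-Rank MDP of rank $d$ (Xie and Jiang, 2021).

### 2.1 Function Approximation

For each layer, the learner has a class $\Phi_h$ of pairs $(v,\pi)$, where $v:\mathcal X\to[0,1]$ and $\pi:\mathcal X\to\mathcal A$. The class $\Phi_{H+1}$ consists of one pair, with $v\equiv0$.

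**Assumption 2.2 (Realizability with error $\xi$).** There are $(v^\circ_h,\pi^\circ_h)\in\Phi_h$ such that, for all $h\le H$ and all $x$,
$$\big|v_h^\circ(x)-\mathbb E[r_h+v^\circ_{h+1}(x_{h+1})\mid x_h=x,\ a_h=\pi_h^\circ(x)]\big|\le\xi .$$

The policy $\pi^\circ$ need not be optimal. If a class $\mathcal F_h$ of $[0,1]$-valued functions contains $Q_h^\star$, take $\Phi_h=\{(\max_af(\cdot,a),\arg\max_af(\cdot,a)):f\in\mathcal F_h\}$. Then the assumption holds with $\xi=0$ and $\pi^\circ=\pi^\star$.

### 2.2 Regression Oracles

For an integer $L$, let $G=\{0,1/L,\dots,1\}$, and let $\bar v$ be $v$ rounded down to $G$. The *cells* of a pair $(v,\pi)$ are the indicators
$$b(x)=\mathbb I\{\bar v(x)=t,\ \pi(x)=a\},\qquad (t,a)\in G\times\mathcal A.$$
A *rectangle* at layer $h$ is a product $R(x,x')=b(x)b'(x')$, where $b$ is a cell of a member of $\Phi_h$ and $b'$ is a cell of a member of $\Phi_{h+1}$.

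**Assumption 2.3 (Two-context regression oracle).** The oracle receives $h$, $L$, and $N_{\rm reg}(\epsilon',\delta')$ i.i.d. samples from any distribution of $(x,x',y)$ with $|y|\le1$. It returns $\psi:\mathcal X^2\to[-1,1]$ such that, with probability at least $1-\delta'$,
$$\mathbb E(\psi(x,x')-y)^2\le\inf_{|c|\le1,\ R}\mathbb E(cR(x,x')-y)^2+\epsilon'.$$

A *one-context* oracle need only handle distributions in which $x$ or $x'$ is constant. It therefore performs regression over the cells of a single class. Evaluating $\psi$ counts as one computational step.

For finite classes, empirical risk minimization is a valid oracle. Hoeffding's inequality, applied to $\mathbb E[R]$ and $\mathbb E[Ry]$, gives $N_{\rm reg}=O(\epsilon'^{-2}\log(AL|\Phi|/\delta'))$, where $|\Phi|=\max_h|\Phi_h|$. In a tabular MDP, averaging the labels of each pair implements the oracle in polynomial time. The oracle thus passes the tabular test that Dann et al. (2018) use to show that OLIVE is not oracle-efficient.

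## 3 Efficient Exploration from Realizability

### 3.1 Algorithm

In round $n$, OPAL holds policies $\pi^1,\dots,\pi^n$. It constructs optimistic value estimates $U_H,\dots,U_1$ and a new policy $\pi^{n+1}$. The functions $U_h$ are assembled from pieces and need not belong to the class. For target accuracy $\varepsilon$, set
$$\alpha=\frac{\varepsilon}{2H},\quad n_0=\Big\lceil A\Big(\frac{216C}{\alpha}\Big)^2\Big\rceil,\quad N=Hn_0,\quad L=\Big\lceil\frac{135\sqrt{n_0}}{\alpha}\Big\rceil,\quad\gamma=\frac1L,$$
$$\rho=\frac{\gamma}{A(L+1)},\qquad \Lambda=\frac C\gamma,\qquad\tau=\frac{\gamma\rho}{40\Lambda},\qquad B=\frac{NA\Lambda}{\tau}.$$

**Target measures.** The estimate $U_h$ will be optimistic on average under a measure $S_h=w_h\mu_h$. Here $\mu_1=P_0$, and $\mu_{h+1}$ is the law of $x_{h+1}$ when we follow a uniformly chosen $\pi^i$ and act uniformly at layer $h$. The weight $w_h:\mathcal X\to[0,B]$ is learned.

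**Pieces.** A piece at layer $h$ is a tuple $(t,a,g,m)$ with $(t,a)\in G\times\mathcal A$ and $0\le m(x,x')\le g(x)\le1$. In state $x$, with probability $g(x)$, it plays $a$ and claims value $t$. The *slack* $m$ records how conservative the claim is.

When $h$ and $a$ are fixed, $\mathbb E_i$ denotes expectation over $x\sim d^{\pi^i}_h$ and the outcome $(r,x')$ of playing $a$. Define
$$\Delta_i(g,m)=\mathbb E_i\big[g(x)\big(t-r-U_{h+1}(x')\big)+m(x,x')\big].$$
We look for pieces that make the following $2n+1$ affine functions nonnegative:
$$c_0(g,m)=S_h(g)-\rho,\qquad c_{i,\pm}(g,m)=4\gamma\,\mathbb E_i[g]+6\tau\pm\Delta_i(g,m).\tag{1}$$
We also test whether $S_{h+1}$ covers the successors of each region $g$, using
$$\Gamma_i(g,k)=\mathbb E_i\big[g(x)(k(x,x')-\gamma)\big]-\mathbb E_i\big[g(x)\,S_{h+1}(k(x,\cdot))\big].\tag{2}$$
Both tasks use one primitive.

**Lemma 3.1 (Respond).** *Suppose we can sample $(x,x',y_1,y_2)$ with $|y_1|+|y_2|\le3B$, and let $F(g,k)=\mathbb E[g(x)(y_1+y_2k(x,x'))]$. Let $s$ and $(\kappa_u)_{u\in G}$ be known functions from $\mathcal X$ to $[0,1]$. With $\mathrm{poly}(A,L,B,1/\tau)$ oracle calls, we can compute $0\le g\le s$ and $0\le k\le1$ such that, with high probability,*
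$$F(g,k)\ge F(sb,k^\circ)-\tau,\qquad\text{where }k^\circ(x,x')=\kappa_{\bar v'(x')}(x').$$
*This holds simultaneously for every cell $b$ from $\Phi_h$ and every value function $v'$ from $\Phi_{h+1}$.*

Appendix C.1 shows that $\Gamma_i(g,k)$, and every convex combination of the $c_j(g,gk)$, has this form up to an additive constant. Below, $s(x)$ is the probability at $x$ not yet assigned to a piece.

**Algorithm 1 (OPAL).** Let $\pi^1$ be the uniform policy. For $n=1,\dots,N$:

1. Set $w_1\equiv1$, and $w_h\equiv0$ for $h\ge2$.
2. *Backward pass.* Set $U_{H+1}\equiv0$. For $h=H,\dots,1$:
   - Set $s\equiv1$.
   - For each $(t,a)\in G\times\mathcal A$, in decreasing order of $t$, repeat:
     - If $h<H$, run Audit. If it makes an update, discard all pieces and restart step 2.
     - Run Find. If it rejects, go to the next $(t,a)$. Otherwise store its piece $(t,a,g,m)$ and set $s\leftarrow s-g$.
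   - From the pieces $(t_j,a_j,g_j,m_j)$ of this layer, define
   $$U_h=\sum_jt_jg_j,\qquad\pi^{n+1}_h(a\mid x)=\sum_{j:a_j=a}g_j(x)+\frac{s(x)}A.$$

Finally, estimate each $J(\pi^{n+1})$ to within $\varepsilon/8$ and return the policy with the largest estimate.

**Audit.** For each $i\le n$, apply Respond to $\Gamma_i$ with $\kappa_u=(u-U_{h+1})_+$. Estimate the resulting $\Gamma_i(g,k)$ to within $\tau$. If the estimate exceeds $4\tau$, make the following update and exit.

- *Raise.* Let $\hat\ell(\cdot)$ be the average of $g(x)k(x,\cdot)$ over $\widetilde O(B^2/\tau^2)$ independent draws $x\sim d_h^{\pi^i}$. Set $w_{h+1}\leftarrow\min\{B,w_{h+1}+\tau\hat\ell\}$.
- *Lower.* While an estimate of $S_{h+1}(1)$, accurate to $1/2$, exceeds $\Lambda+3/2$, set $w_{h+1}\leftarrow(w_{h+1}-1)_+$.

**Find.** Run exponential weights over the constraints (1) for $T=\lceil18\Lambda^2\ln(2N+1)/\tau^2\rceil$ steps. At step $l$, with current weights $p^l$:

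- Apply Respond to $\sum_jp^l_jc_j(g,gk)$ with $\kappa_u=(U_{h+1}-u)_+$, obtaining $(g^l,k^l)$.
- Estimate each $c_j(g^l,g^lk^l)$ to within $\tau$, and use the estimates $\hat c^l_j$ as losses.

Reject if $\min_j\frac1T\sum_l\hat c_j^l<-3\tau$. Otherwise return $g=\frac1T\sum_lg^l$ and $m=\frac1T\sum_lg^lk^l$.

Every estimate and every oracle call uses fresh episodes.

### 3.2 Main Result

**Theorem 3.2 (Guarantee for OPAL).** *Let $\varepsilon,\delta\in(0,1)$. Suppose Assumptions 2.1–2.3 hold with $\xi\le\gamma=\Theta\big(\varepsilon^2/(H^2C\sqrt A)\big)$. With probability at least $1-\delta$, OPAL returns $\hat\pi$ with*
$$J(\hat\pi)\ge J(\pi^\circ)-\varepsilon.$$
*For some $K=\mathrm{poly}(C,A,H,1/\varepsilon)$, it makes at most $K$ oracle calls and uses at most*
$$K\cdot\big(N_{\rm reg}(1/K,\delta/K)+\log(K/\delta)\big)$$
*episodes. Its running time outside the oracle is polynomial in this quantity.*

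**Example 3.3 (Block and Low-Rank MDPs).** Suppose the MDP has $d$ latent states, or rank $d$, and $Q^\star$ lies in a finite class $\mathcal F$. OPAL finds an $\varepsilon$-optimal policy with $\mathrm{poly}(d,A,H,1/\varepsilon)$ least squares fits and $\mathrm{poly}(d,A,H,1/\varepsilon)\cdot\log(2|\mathcal F|/\delta)$ episodes. It needs no decoder class, feature class, Bellman completeness, reachability or gap.

**Overview of proof.** The proof has three parts.

- *Optimism.* The unassigned part of any cell of $(v^\circ_h,\pi^\circ_h)$ satisfies the constraints $c_{i,\pm}$. So Find can reject only when that part has small $S_h$-mass. Since levels are processed in decreasing order, $U_h$ nearly dominates $v_h^\circ$ under $S_h$.
- *Errors do not compound.* The first part needs $U_{h+1}$ to be optimistic on the successors of very small regions. If optimism were measured under $\mu_{h+1}$, the required accuracy would shrink geometrically across layers. Audit instead moves the mass of $S_{h+1}$ to those successors, and coverability bounds the mass needed. The same accuracy $\gamma$ then works at every layer.
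- *Progress.* The Bellman error of $U$ is controlled only from above, which does not bound the number of rounds. The slack turns this one-sided bound into a two-sided bound on a larger, bounded function. A singular value argument then shows that the new policy can fall short of $U_1$ only polynomially often.

## 4 Two Contexts Versus One

A *single-layer optimization oracle* takes a layer $h$ and an arbitrary real-valued objective on functions. It returns the full table of a minimizer in $\mathcal F_h$. Such an oracle implements one-context regression. It also implements the classification, linear programming and least squares oracles of Dann et al. (2018) when these are applied to one layer at a time, as they are in VALOR.

**Theorem 4.1 (Single-layer oracles do not suffice).** *For every $H$ there is a distribution over Block MDPs and classes with three latent states per layer, $A=C=2$, $|\mathcal X|=2^{3H}$, $Q_h^\star\in\mathcal F_h$, $|\mathcal F_h|\le2^H$ and $J(\pi^\star)=1$, for which the following holds. If an algorithm uses at most $q$ episodes and accesses the classes only through at most $q$ single-layer optimization calls, then*
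$$\mathbb E[J(\hat\pi)]\le4H(q+1)2^{-H}.$$

With *resets*, the learner may draw a fresh outcome $(r,x')$ for any action at any state it has already visited.

**Theorem 4.2 (With resets, one context suffices).** *Suppose Assumptions 2.1 and 2.2 hold with $\xi\le\gamma$. Given resets and a one-context regression oracle, a variant of OPAL returns $\hat\pi$ with $J(\hat\pi)\ge J(\pi^\circ)-\varepsilon$ with probability at least $1-\delta$. Its sample size, oracle calls and running time are polynomial in the episode bound of Theorem 3.2, with a larger polynomial $K$. Executing $\hat\pi$ requires no resets.*

Under $Q^\star$-realizability, resets therefore give an exponential advantage to learners that use single-layer oracles.

## 5 Discussion and Open Problems

Under pushforward coverability, one policy and its value function are enough for efficient exploration. The value function cannot be dropped as well. With policy realizability alone, $\exp(\Omega(\sqrt H))$ samples are needed even given a reset distribution with bounded pushforward concentrability (Li, 2026). Three questions remain.

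- Our proof bounds transitions rather than occupancies, so it does not cover general coverability (Xie et al., 2023). Is there an efficient algorithm for that setting under Bellman completeness, or with resets?
- Our oracle is agnostic. Can an oracle that solves only well-specified problems suffice?
- Can an oracle-efficient algorithm match the sample complexity of OLIVE?

## References

- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* 2006.
- C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. On oracle-efficient PAC RL with rich observations. NeurIPS, 2018.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774, 2024.
- P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
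- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.
- R. Huang, D. Li, Y. Liang, J. Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242, 2026.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension. NeurIPS, 2021.
- A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS, 2009.
- G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.
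- S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 1995.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles. arXiv:2502.08632, 2025.
- G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.
- B. Simon. *Trace Ideals and Their Applications.* Second edition, 2005.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

## A Additional Related Work

**Oracles for exploration.** The terms one-context and two-context regression are due to Rohatgi and Foster (2025). For reward-free learning in Block MDPs with a realizable decoder class, they show that two contexts are necessary and sufficient with episodic access, and that one suffices with resets. Their regression problems are well specified because the decoder describes the dynamics. Our cells need not describe the dynamics, which is why our oracle is agnostic.

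Golowich et al. (2024) prove a cryptographic lower bound against a one-context regression oracle. Theorem 4.1 shares their idea of hiding the decoder from the oracle. It is unconditional and allows exact optimization of any objective. Huang et al. (2026) simplify the oracles needed for Low-Rank MDPs, but learn a transition model.

**Sources of the techniques.**

- Testing Bellman equations on discretized level sets of candidate value functions comes from Xie and Jiang (2021).
- Optimism subject to average Bellman error constraints comes from OLIVE. Lemma B.1 is an eluder-type bound in the sense of Jin et al. (2021).
- Audit contrasts real and independently drawn successors, as HOMER and CODEX.W do. The target measures play a role similar to the core sets of VALOR and RVFS.
- Find is a multiplicative weights feasibility solver in the style of Plotkin et al. (1995).
- Lemma B.2 is a known type of boosting argument (Kalai and Kanade, 2009; Hébert-Johnson et al., 2018; Rothblum and Yona, 2021; Gopalan et al., 2023). We prove the version we need.

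## B Technical Tools

We use two standard facts.

*Exponential weights* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any losses $\hat c^1,\dots,\hat c^T\in[-R,R]^D$, the weights satisfy
$$\frac1T\sum_l\langle p^l,\hat c^l\rangle\le\min_j\frac1T\sum_l\hat c^l_j+R\sqrt{2\ln D/T}.$$

*Singular values* (Simon, 2005, Chapter 1). For compact operators, $\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y)$ and $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$. Also $\sigma_k(X)\le\|X\|_F/\sqrt k$.

**Lemma B.1.** *Suppose Assumption 2.1 holds. Fix $h$, policies $\pi^1,\dots,\pi^n$, and functions $W^1,\dots,W^n:\mathcal X\to[-2,2]$. Let $M_{ij}=d_h^{\pi^i}(W^j)$. If $M_{jj}\ge\alpha>0$ for all $j$, and $|M_{ij}|\le\eta$ for all $i<j$, then*
$$\alpha\le72C\sqrt{A/n}+9\eta\sqrt n.$$

**Proof.** If $h=1$, all occupancies coincide. Then either $n=1$ or $\alpha\le\eta$, and the claim holds.

Let $h\ge2$ and $\lambda(x,a)=\nu_{h-1}(x)/A$. Write $z=(x,a)$ and $d^{\pi}_{h-1}(z)=d_{h-1}^\pi(x)\pi_{h-1}(a\mid x)$. On the supports of $\lambda$ and $\nu_h$, factor $M=XYZ$ with
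$$X_{iz}=\frac{d^{\pi^i}_{h-1}(z)}{\sqrt{\lambda(z)}},\qquad Y_{zx'}=\frac{\sqrt{\lambda(z)}\,P_{h-1}(x'\mid z)}{\sqrt{\nu_h(x')}},\qquad Z_{x'j}=\sqrt{\nu_h(x')}\,W^j(x').$$
Each state occupancy is a mixture of transition distributions, so convexity gives $\sum_xd^{\pi^i}_{h-1}(x)^2/\nu_{h-1}(x)\le C$. Hence $\|X\|_F^2\le nAC$. Also $\|Y\|_F^2\le C$ and $\|Z\|_F^2\le4n$.

Let $E$ be the strictly upper triangular part of $M$, so $\|E\|_F\le n\eta$. The singular value inequalities give
$$\sigma_{4k-3}(M-E)\le2nC\sqrt A\,k^{-3/2}+n\eta\,k^{-1/2}.$$
Taking $k=\lceil j/4\rceil$, we obtain for every $j\le n$
$$\sigma_j(M-E)\le(n/j)^{3/2}D,\qquad D=16C\sqrt{A/n}+2\eta\sqrt n.$$
The matrix $M-E$ is triangular with diagonal entries at least $\alpha$. Therefore
$$\alpha^n\le\prod_j\sigma_j(M-E)\le(n^n/n!)^{3/2}D^n\le(e^{3/2}D)^n.$$
The claim follows from $e^{3/2}<4.5$. ∎

**Lemma B.2 (Boost).** *Suppose we can sample $(x,x',y)$ with $|y|\le1$. Let $\mathcal K$ be a finite list of known functions $\mathcal X^2\to[0,1]$, and let $\sigma\in(0,1)$. Using $\mathrm{poly}(A,L,|\mathcal K|,1/\sigma)$ oracle calls and mean estimates, all of inverse polynomial accuracy, we can compute $k:\mathcal X^2\to\{0,1\}$ with the following property, provided the calls and estimates succeed.*

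*Take any member of $\Phi_h$ and any member of $\Phi_{h+1}$. Let $\mathcal E$ be a union of their rectangles, and let $k^\circ$ agree on each of these rectangles with some member of $\mathcal K$. Then*
$$\mathbb E[y\,\mathbb I_{\mathcal E}\,(k^\circ-k)]\le\sigma.$$

**Proof.** Let $\zeta=\sigma/(2A^2(L+1)^2)$ and $\lambda=\zeta^2/4$. Start with $f\equiv0$ and repeat the following steps.

1. Set $k=\mathbb I\{f>0\}$.
2. For each $\kappa\in\mathcal K$, call the oracle with accuracy $\zeta^2/2$ on the labels $y_\kappa=(y-f)(\kappa-k)/2$. Let $\psi_\kappa$ be its output.
3. Estimate each $e_\kappa=\mathbb E[(y-f)(\kappa-k)\psi_\kappa]$ to within $\zeta^2/8$.
4. If some estimate is at least $3\zeta^2/8$, add $\lambda(\kappa-k)\psi_\kappa$ to $f$ and clip to $[-1,1]$. Otherwise return $k$.

At an update, $e_\kappa\ge\lambda$, so $\mathbb E(y-f)^2$ decreases by at least $2\lambda^2-\lambda^2$. There are thus at most $\lambda^{-2}$ updates.

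Suppose $\mathbb E[y_\kappa R]\ge\zeta$ for some rectangle $R$. The predictor $\zeta R$ then has loss at most $\mathbb Ey_\kappa^2-\zeta^2$. The oracle guarantee gives $e_\kappa=2\mathbb E[y_\kappa\psi_\kappa]\ge\zeta^2/2$, which forces an update. So on return, $\mathbb E[y_\kappa R]<\zeta$ for all $\kappa$ and $R$.

By the definition of $k$, we have $f\cdot(\kappa-k)\le0$ pointwise. Hence $\mathbb E[y(\kappa-k)R]\le2\mathbb E[y_\kappa R]<2\zeta$. Summing over the at most $A^2(L+1)^2$ rectangles in $\mathcal E$ proves the claim. ∎

## C Proofs from Section 3

Until Section C.4, we assume that every oracle call and estimate meets its stated accuracy.

### C.1 Proof of Lemma 3.1

Let $\sigma=\tau/(6B)$. Run Boost with label $s(x)y_2/(3B)$ and list $\{(x,x')\mapsto\kappa_u(x')\}_{u\in G}$. Taking $\mathcal E=\{b(x)=1\}$, its output $k$ satisfies
$$\mathbb E[s\,b\,y_2\,(k^\circ-k)]\le\tau/2.\tag{3}$$
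Next run Boost with contexts $(x,x_0)$, label $s(x)(y_1+y_2k(x,x'))/(3B)$, and list $\{0,1\}$. Call its output $g'$, and set $g(x)=s(x)g'(x,x_0)$. Comparing $g'$ with $b$, and then using (3),
$$F(g,k)\ge F(sb,k)-\tau/2\ge F(sb,k^\circ)-\tau.\qquad\blacksquare$$

**The samplers.** For $\Gamma_i$, draw $x\sim d_h^{\pi^i}$ and toss a fair coin.

- On heads, let $x'$ be the successor under $a$, and set $(y_1,y_2)=(-\gamma,2)$.
- On tails, draw $x'\sim\mu_{h+1}$ independently, and set $(y_1,y_2)=(-\gamma,-2w_{h+1}(x'))$.

For $\sum_jp_jc_j(g,gk)$, draw $j\sim p$.

- If $j=0$, draw $x\sim\mu_h$, and set $x'=x_0$ and $(y_1,y_2)=(w_h(x),0)$.
- If $j=(i,\pm)$, draw $(x,r,x')$ as in $\mathbb E_i$, and set $y_1=4\gamma\pm(t-r-U_{h+1}(x'))$ and $y_2=\pm1$.

Each sample costs at most two episodes and has $|y_1|+|y_2|\le3B$.

### C.2 Guarantees for Audit and Find

Let $v_h=\bar v_h^\circ$. Rounding lowers each value by an amount in $[0,\gamma)$, so
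$$\big|v_h(x)-\mathbb E[r+v_{h+1}(x')\mid x,\pi_h^\circ(x)]\big|\le2\gamma.\tag{4}$$
For a call with layer $h$, label $(t,a)$ and unassigned probability $s$, define
$$g^\circ(x)=s(x)\,\mathbb I\{v_h(x)=t,\ \pi^\circ_h(x)=a\},\qquad m^\circ(x,x')=g^\circ(x)\,(U_{h+1}-v_{h+1})_+(x').$$

**Lemma C.1 (Audit).**

*(a) In each round, each weight is raised or lowered at most $B\Lambda/\tau^2$ times. Outside Audit, $S_h(1)\le2\Lambda$ for every $h$.*

*(b) If Audit makes no update, then for all $i\le n$,*
$$\mathbb E_i\big[g^\circ(x)(v_{h+1}-U_{h+1})_+(x')\big]\le\Big(\gamma+S_{h+1}\big((v_{h+1}-U_{h+1})_+\big)\Big)\mathbb E_i[g^\circ]+6\tau.$$

**Proof.** For (b), the computed pair has $\Gamma_i(g,k)\le5\tau$. Lemma 3.1 gives $\Gamma_i(g^\circ,(v_{h+1}-U_{h+1})_+)\le6\tau$, which is the claim.

For (a), write $\mu,\nu,w$ for $\mu_{h+1},\nu_{h+1},w_{h+1}$. Define $w^\star=\min\{B,\Lambda\nu/\mu\}$ on the support of $\mu$, so that $\mu(w^\star)\le\Lambda$. We track the potential $\mu((w-w^\star)^2)$, which starts at no more than $B\Lambda$.

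Let $\mathcal B=\{x':\Lambda\nu(x')>B\mu(x')\}$. Then $\mu(\mathcal B)\le\Lambda/B$. The law of $x'$ under $\mathbb E_i$ is at most $NA\mu$, so it gives $\mathcal B$ probability at most $\tau$.

Write $P=P_h(\cdot\mid x,a)$. The AM–GM inequality gives $P\le\Lambda\nu+P^2/(4\Lambda\nu)$. The last term has total mass at most $C/(4\Lambda)\le\gamma$, and $\Lambda\nu=w^\star\mu$ outside $\mathcal B$. With $\ell(\cdot)=\mathbb E_i[g(x)k(x,\cdot)]$, it follows that
$$\mathbb E_i[g(x)k(x,x')]\le\tau+\mu(w^\star\ell)+\gamma\,\mathbb E_i[g].$$
Equivalently, $\Gamma_i(g,k)\le\tau+\mu((w^\star-w)\ell)$.

A raise occurs only if $\Gamma_i(g,k)>3\tau$, and then $\mu((w^\star-w)\ell)>2\tau$. The quantity $\mu((w^\star-w)\hat\ell)$ is an average of independent variables in $[-B,B]$ with this mean. We count it among the estimates that must be accurate to $\tau$, so it is at least $\tau$. Clipping to $[0,B]$ cannot increase the potential. A raise therefore decreases the potential by at least $2\tau^2-\tau^2=\tau^2$.

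A lowering occurs only if $\mu(w)>\Lambda+1\ge\mu(w^\star)+1$. It decreases the potential by at least $2\mu(w-w^\star)-1\ge1$. This bounds the number of changes.

When the lowering loop ends, $\mu(w)\le\Lambda+2\le2\Lambda$. The initial weights also satisfy this bound. ∎

**Lemma C.2 (Find).**

*(a) If Find returns $(g,m)$, then $0\le m\le g\le s$, $S_h(g)\ge\rho/2$, and $|\Delta_i(g,m)|\le4\gamma\,\mathbb E_i[g]+10\tau$ for all $i$. Consequently, a pass stores at most $4\Lambda/\rho$ pieces per layer.*

*(b) If $c_j(g^\circ,m^\circ)\ge0$ for every $j$, then Find does not reject.*

**Proof.** For (a), the constraints are affine and the estimates have error at most $\tau$, so $c_j(g,m)\ge-4\tau$ for all $j$. Since $4\tau\le\rho/2$, this gives the stated inequalities. The bound on the number of pieces follows from $\sum_jg_j\le1$ and $S_h(1)\le2\Lambda$.

For (b), Lemma 3.1 gives $\sum_jp_j^lc_j(g^l,g^lk^l)\ge-\tau$ at every step, so $\langle p^l,\hat c^l\rangle\ge-2\tau$. The losses lie in $[-3\Lambda,3\Lambda]$. By the choice of $T$, the average regret is at most $\tau$. Hence $\min_j\frac1T\sum_l\hat c^l_j\ge-3\tau$. ∎

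These two lemmas show that every round ends with a backward pass that completes without a restart.

### C.3 Properties of a Completed Pass

**Lemma C.3 (Optimism).** *In a completed pass, $S_h((v_h-U_h)_+)\le\gamma$ for every $h$.*

**Proof.** We use backward induction on $h$. Fix $(t,a)$ and consider its last repetition, in which Find rejects. For all $i$,
$$\mathbb E_i\big[g^\circ(x)(v_{h+1}-U_{h+1})_+(x')\big]\le2\gamma\,\mathbb E_i[g^\circ]+6\tau.\tag{5}$$
For $h=H$ the left side is zero. For $h<H$, (5) follows from Lemma C.1(b) and the induction hypothesis.

The identity $-U+(U-v)_+=-v+(v-U)_+$ gives
$$\Delta_i(g^\circ,m^\circ)=\mathbb E_i\big[g^\circ(x)(t-r-v_{h+1}(x'))\big]+\mathbb E_i\big[g^\circ(x)(v_{h+1}-U_{h+1})_+(x')\big].$$
By (4), the first term has absolute value at most $2\gamma\,\mathbb E_i[g^\circ]$. The second is nonnegative and bounded by (5). Hence $c_{i,\pm}(g^\circ,m^\circ)\ge0$ for all $i$. Since Find rejected, Lemma C.2(b) forces $S_h(g^\circ)<\rho$.

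At this moment, the stored pieces of layer $h$ all have level at least $t$, and their total weight is $1-s$. Later pieces add nonnegative terms, so $U_h\ge t(1-s)$. On the cell $\{v_h=t,\ \pi_h^\circ=a\}$, this gives $(v_h-U_h)_+\le s=g^\circ$. Summing over the $A(L+1)$ cells yields
$$S_h((v_h-U_h)_+)\le A(L+1)\rho=\gamma.\qquad\blacksquare$$

**Lemma C.4 (Bellman error).** *After round $n$, there are functions $W_h:\mathcal X\to[-2,2]$ such that*

*(a) $\mathbb E^{\pi^{n+1}}[U_h(x_h)-r_h-U_{h+1}(x_{h+1})\mid x_h=x]\le W_h(x)$ for all $x$;*

*(b) $|d_h^{\pi^i}(W_h)|\le5\gamma$ for all $i\le n$.*

**Proof.** Define
$$W_h(x)=\sum_j\mathbb E\big[g_j(x)(t_j-r-U_{h+1}(x'))+m_j(x,x')\,\big|\,x,a_j\big].$$
Since $0\le m_j\le g_j$ and $U_{h+1}\in[0,1]$, the $j$-th term has absolute value at most $2g_j(x)$. Thus $|W_h|\le2$.

Part (a) holds because $m_j\ge0$, and because the unassigned probability claims value zero and so contributes a nonpositive Bellman error.

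For (b), $d_h^{\pi^i}(W_h)$ is the sum of the residuals $\Delta_i$ of the pieces. By Lemma C.2(a), its absolute value is at most $4\gamma+10\tau\cdot4\Lambda/\rho=5\gamma$. ∎

### C.4 Proof of Theorem 3.2

**Suboptimality.** Call round $n$ *bad at layer $h$* if $d_h^{\pi^{n+1}}(W_h)\ge\alpha$. Suppose $n_0$ rounds are bad at the same layer. The policy produced in each of them is among the policies held in all later rounds. By Lemma C.4(b), Lemma B.1 applies with $\eta=5\gamma$, giving
$$\alpha\le72C\sqrt{A/n_0}+45\gamma\sqrt{n_0}\le2\alpha/3,$$
which is false. Since $N=Hn_0$, some round $n$ is bad at no layer.

In that round, telescoping and Lemma C.4(a) give
$$\mathbb E[U_1(x_1)]-J(\pi^{n+1})\le\sum_hd_h^{\pi^{n+1}}(W_h)\le H\alpha=\varepsilon/2.$$
Since $S_1=P_0$, Lemma C.3 and (4) give
$$\mathbb E[U_1(x_1)]\ge\mathbb E[v_1(x_1)]-\gamma\ge J(\pi^\circ)-3H\gamma\ge J(\pi^\circ)-\varepsilon/90.$$
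The final selection loses at most $\varepsilon/4$, so $J(\hat\pi)\ge J(\pi^\circ)-\varepsilon$.

**Cost.** As long as all calls and estimates succeed, the following bounds hold.

- There are $N$ rounds, each with at most $1+HB\Lambda/\tau^2$ passes.
- A pass calls each of Audit and Find at most $H(4\Lambda/\rho+A(L+1))$ times.
- Audit calls Respond at most $N$ times, and Find calls it $T$ times.
- Respond calls Boost twice.

The total number of oracle calls and estimates is therefore at most some $K_0=\mathrm{poly}(C,A,H,1/\varepsilon)$. Each has inverse polynomial accuracy and polynomial range. Run each with failure probability $\delta/K_0$, and halt if the count exceeds $K_0$. Each uses fresh samples, so a union bound shows that all succeed with probability at least $1-\delta$. Hoeffding's inequality gives the episode bound.

Every function the algorithm constructs is a straight-line program of polynomial length in the oracle's outputs, evaluated at its arguments and at stored states. In particular, $U_h$ and $\pi_h^{n+1}$ involve only oracle outputs evaluated at $(x,x_0)$. Their evaluation does not recurse across layers or rounds. This gives the running time. ∎

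## D Proofs from Section 4

### D.1 Proof of Theorem 4.1

**Construction.** Let $\mathcal X=[M]$ with $M=2^{3H}$, and let $\mathcal A=\{0,1\}$. A *labeling* of layer $h$ is a map $\omega:\mathcal X\to\{0,1,\bot\}$ that takes each of the values $0$ and $1$ exactly $M2^{-h}$ times.

For each $h$, independently draw $2^H$ uniform labelings $\omega_{h,\theta}$ and a uniform index $\theta_h$. Set $\omega^\star_h=\omega_{h,\theta_h}$, and call $x$ *alive* at layer $h$ if $\omega_h^\star(x)\ne\bot$.

The initial state is uniform. If $a_h=\omega^\star_h(x_h)$, the next state is uniform among alive states. Otherwise it is uniform among the remaining states. The only reward is $r_H=\mathbb I\{a_H=\omega_H^\star(x_H)\}$.

Let $\mathcal F_h$ consist of the functions $(x,a)\mapsto\mathbb I\{\omega_{h,\theta}(x)=a\}$. Then $Q_h^\star\in\mathcal F_h$ and $J(\pi^\star)=1$. Each layer has at most two transition distributions, so we may take $C=2$. The oracle breaks ties by least index.

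**The blind run.** Pad the algorithm to exactly $q$ episodes, and add one episode that executes $\hat\pi$. Let $q'=q+1$. We may assume $q'\le2^H$. It suffices to bound the probability that any episode earns a reward.

In the *blind run*, every reward is reported as zero, and the oracle ignores the index $\theta_h$ at every layer. Define the following events in this run.

- $E_0$: some true reward equals one.
- $E_h$: at some oracle call on layer $h$, including $\theta_h$ would have made it the returned index.

The real and blind runs agree until one of these events occurs. So it suffices to bound the probability of their union in the blind run.

**Removing repetitions.** Each state can be generated by first choosing its label, which is either $\bot$ or a fresh fair bit, and then choosing a uniform state with that label. Change the second step so that it avoids states already seen at that layer. Every label that occurs has at least $M2^{-H}$ states. The change therefore costs at most $Hq'^22^H/M$ in total variation.

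In the changed process, given the past, $\omega_h^\star$ is uniform among the labelings consistent with the labels drawn so far. This property persists because all such labelings give the next state the same likelihood. By symmetry, the next state is uniform among unseen states, whatever its label. The observed states, and hence the whole blind transcript, are thus independent of the fair bits.

Condition on the observed states, the indices $\theta_h$, the other labelings, and the algorithm's randomness. Each action at an alive state is correct independently with probability $1/2$, so $\Pr[E_0]\le q'2^{-H}$. Moreover, the $q'$ labels at layer $h$ are i.i.d. with probabilities $(2^{-h},2^{-h},1-2^{1-h})$.

**Bounding $E_h$.** Fix $h$, and replace $\omega^\star_h$ by a uniform labeling independent of everything else. The labels of the observed states are now sampled without replacement from a population with the same proportions. In both cases the labeling is uniform given those labels. The replacement therefore changes $\Pr[E_h]$ by at most $q'^2/M$.

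Now consider the run with the same states and zero rewards, in which the oracle uses all indices at layer $h$ and stays blind at the other layers. This run is independent of $\theta_h$, so it returns that index with probability at most $q2^{-H}$. It agrees with the blind run until $E_h$ occurs, and at that call it returns $\theta_h$. Thus $\Pr[E_h]\le q2^{-H}+q'^2/M$.

Summing these bounds,
$$\mathbb E[J(\hat\pi)]\le q'2^{-H}+H\Big(q2^{-H}+\frac{q'^2}M\Big)+\frac{Hq'^22^H}{M}\le4Hq'2^{-H}.\qquad\blacksquare$$

### D.2 Proof of Theorem 4.2

Only the first Boost call in Respond uses two contexts. Its sole purpose is to produce a $[0,1]$-valued $k$ satisfying (3). We replace it by a procedure that builds $k(x,\cdot)$ separately for each $x$, using resets, such that
$$\mathbb E[y_2(k^\circ-k)\mid x]\le\tau/4\quad\text{with probability at least }1-\delta''.\tag{6}$$

View these constructions as performed independently for all $x\in\mathcal X$. The algorithm carries one out only when it first needs $k(x,\cdot)$, and stores the result. Such an $x$ has always been visited at layer $h$, so resetting to it is allowed.

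The left side of (6) is always at most $3B$. By Markov's inequality, the states where (6) fails have mass at most $\tau/(12B)$, except with probability $12B\delta''/\tau$. Then (3) holds. We take $\delta''=\tau\delta/(12BK_0)$ and count this event in the union bound. It remains to achieve (6).

**In Audit.** Given $x$, resets let us sample $(x',y_2)$ from its conditional law. Run Boost on this law with label $y_2/(3B)$, the same list, and $\sigma=\tau/(12B)$, stopping at its iteration bound. The first context is constant, so the one-context oracle suffices. This gives (6).

**In Find.** Let $Q(x)=\mathbb E[r+U_{h+1}(x')\mid x,a]$. We use the comparator
$$k^\circ(x)=\min\{1,(Q(x)-t)_+\},\qquad m^\circ=g^\circ k^\circ.$$
Estimate $Q(x)$ to within $\tau/4$ by resets, and define $k(x)$ by the same formula. Since $|y_2|\le1$, (6) holds. Lemma C.2(b) then holds for this $m^\circ$.

We must also check that the new comparator satisfies $c_{i,\pm}\ge0$ in the proof of Lemma C.3. Let $e(x)=\mathbb E[(v_{h+1}-U_{h+1})_+(x')\mid x,a]$. Wherever $g^\circ(x)>0$, (4) gives
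$$t-2\gamma-e(x)\le Q(x)\le t+1+2\gamma.$$
Hence $t-Q(x)+k^\circ(x)\in[-2\gamma,\,2\gamma+e(x)]$. Since $\Delta_i(g^\circ,m^\circ)=\mathbb E_i[g^\circ\,(t-Q+k^\circ)]$, inequality (5) yields
$$|\Delta_i(g^\circ,m^\circ)|\le4\gamma\,\mathbb E_i[g^\circ]+6\tau,$$
as required.

The rest of Appendix C applies unchanged. There are polynomially many per-state constructions, each of polynomial cost. The returned policy is built only from outputs of the second Boost call in Respond, so executing it requires no resets. ∎
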